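# The Price of a Non-Regular Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant multilayer perceptron (MLP) with one hidden layer is universal if the group $G$ has a regular orbit on the hidden units. This costs $|G|$ units per channel. We determine, up to absolute constants, the accuracy that is lost by using less. Targets are 1-Lipschitz on $[0,1]^N$, and the number of channels is unlimited. For every permutation group, the best worst-case error without a regular orbit is of order $1/d(G)$, where $d(G)$ is the distinguishing number. For every transitive group, the best error with hidden orbits of size at most $M<|G|$ is of order $M^{-1/N}$. As a consequence, for all solvable groups, and for graph and hypergraph networks, a regular orbit is needed even to reach a fixed constant accuracy. The lower bounds come from a polynomial of low degree in each variable that vanishes at every vector with a nontrivial stabilizer.

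## 1. Introduction

The size of an equivariant hidden layer is the product of two numbers: the number of channels and the size of the $G$-set that indexes each channel. The first can be increased as more accuracy is needed, while the second is fixed by the architecture. We ask how accurate a network with one hidden layer can become once the second has been fixed.

Building on the symmetrization argument of Yarotsky (2022), Ravanbakhsh (2020) proved that one regular hidden layer is universal. Universality for Abelian groups and for high-order layers followed by locating a regular orbit. Pacini et al. (2025a) described the closure of shallow invariant networks through polynomials that vanish on the possible weight vectors, as in the theory of ridge functions (Lin & Pinkus, 1993). That description readily shows that a regular orbit is necessary for exact universality. Shayestehfar (2026) studies, degree by degree, which polynomial maps a layer produces. These results do not determine the worst-case error, and they leave open whether a much smaller $G$-set could be almost universal.

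Existing quantitative results measure other resources. Rates for ridge functions (Maiorov, 1999) and for invariant architectures (Siegel et al., 2026) count all units or parameters, both of which are unlimited here. Deep networks behave differently, because their limitation is the ability to separate orbits (Maron et al., 2019; Pacini et al., 2025b). Our lower bounds do not apply to them.

### 1.1. Summary of Results

Theorem 3.4 shows that, for every permutation group, the best error without a regular orbit is $\Theta(1/d(G))$. Here $d(G)$ is the least number of colors in a coloring of the inputs with trivial stabilizer. Theorem 3.5 gives the whole trade-off for homogeneous inputs: accuracy $\epsilon$ requires, and is achieved with, hidden orbits of size
$$\min\{\,|G|,\ \Theta(1/\epsilon)^N\,\}.$$
The constants do not depend on the group, the dimension, the output $G$-set or the activation. They are large, and we do not optimize them.

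For high-order layers, it follows that graph networks on $n$ nodes need order $n-1$ even for constant accuracy. Set networks of order $D\le N-2$ have error $\Theta(1-D/N)$.

Sections 4 and 5 construct the polynomial behind the lower bounds. The closest group-theoretic result is that of Duyan, Halasi and Maróti (2018), who find one asymmetric coloring with few colors for each transitive group. We need a single algebraic equation that all symmetric vectors satisfy. The proof uses the classification of finite simple groups only through cited bounds.

## 2. Preliminaries

Let $G\neq1$ be a group of permutations of $\Omega=\{1,\dots,N\}$. It acts on $\mathbb R^N$ by $(gx)_i=x_{g^{-1}i}$. An orbit of a $G$-set is *regular* if it has $|G|$ elements. The *support* $\operatorname{supp}H$ of a subgroup is the set of points that it moves. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

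### 2.1. Equivariant MLPs and Their Error

Fix a continuous non-polynomial activation $\sigma$ and a nonempty finite output $G$-set $\mathbb O$. A single output gives the invariant case. For a nonempty finite hidden $G$-set $\mathbb H$, the networks are
$$\hat\psi(x)=b'+\sum_{c=1}^{C}W'_c\,\sigma(W_cx+b_c).\tag{1}$$
The maps $W_c:\mathbb R^N\to\mathbb R^{\mathbb H}$ and $W'_c:\mathbb R^{\mathbb H}\to\mathbb R^{\mathbb O}$ are linear and equivariant, the biases are invariant, and $C$ is arbitrary. Define
$$E(\mathbb H)=\sup_\psi\ \inf_{\hat\psi}\ \max_{x\in[0,1]^N}\|\psi(x)-\hat\psi(x)\|_\infty ,$$
where $\psi$ ranges over the equivariant maps $[0,1]^N\to\mathbb R^{\mathbb O}$ that are 1-Lipschitz for the maximum norms. Approximating $\psi$ by its value at the center of the cube shows that $E(\mathbb H)\le1/2$.

For an integer $M\ge1$, let $E_G(M)$ be the infimum of $E(\mathbb H)$ over all $\mathbb H$ whose orbits have size at most $M$. The theorem of Ravanbakhsh (2020) gives $E_G(|G|)=0$. The best error without a regular orbit is $E_G(|G|-1)$.

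### 2.2. Parameter-Sharing and Admissible Weights

The rows of an equivariant matrix $W_c$ satisfy $w_{gh}=gw_h$, so $w_h$ is fixed by the stabilizer $G_h$. Call $w\in\mathbb R^N$ *admissible* if it is fixed by the stabilizer of some hidden unit. The admissible vectors form a $G$-invariant set containing $0$. Each output of (1) is a sum of *ridge functions* $\phi(w^\top x)$ with $\phi$ continuous and $w$ admissible. The usual symmetrization gives a converse.

**Lemma 2.1.** *Let $\psi$ be equivariant. Suppose that on the cube each coordinate of $\psi$ is within $\epsilon$ of a finite sum of ridge functions with admissible weights. Then networks (1) approximate $\psi$ within any $\epsilon'>\epsilon$.*

*Proof.* Approximate each $\phi$ by a combination of functions $\sigma(at+b)$ (Leshno et al., 1993). This gives an ordinary MLP $\psi_0(x)=\sum_cv_c\,\sigma(w_c^\top x+b_c)$ with admissible $w_c$ and error at most $\epsilon'$. The average $|G|^{-1}\sum_g g\psi_0(g^{-1}x)$ has no larger error.

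If $G_h$ fixes $w_c$, the average of the $c$-th term is one channel of (1). At the unit $gh$ it has row $gw_c$ and column $|G|^{-1}\sum_{k\in gG_h}kv_c$. Its weights are zero outside the orbit of $h$. ∎

### 2.3. Distinguishing Number and Density

The *distinguishing number* $d(G)$ is the least number of colors in a coloring of $\Omega$ that is preserved only by the identity (Albertson & Collins, 1996). We use the following bounds.

- If $G$ is solvable, then $d(G)\le5$ (Seress, 1996).
- If $G$ is primitive and does not contain $A_N$, then $d(G)\le4$ (Seress, 1997; Dolfi, 2000).
- If $G$ is transitive, then $d(G)\le48|G|^{1/N}$ (Duyan et al., 2018, Theorem 1.2).

The *density* of $G$ is
$$\kappa(G)=\max_{1\ne H\le G}|H|^{1/|\operatorname{supp}H|}.$$
Every subgroup $H$ has a regular orbit on the $d(G)$-colorings of its support. Hence $1<\kappa(G)\le d(G)$.

## 3. Approximation Results

The lower bounds rest on the following theorem, which is proved in Section 5.

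**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for every $G$, some nonzero real polynomial of degree at most $C_0\kappa(G)$ in each variable vanishes at every vector of $\mathbb R^N$ with a nontrivial stabilizer.*

For comparison, the obvious choice $\prod_{i<j}(z_i-z_j)$ has degree $N-1$ in each variable. The next lemma turns degree into error.

**Lemma 3.2.** *Let $q\ge1$ be an integer. Suppose that a nonzero real polynomial $F$ of degree at most $q$ in each variable vanishes at all admissible vectors. Then $E(\mathbb H)\ge1/(4q)$. Moreover, some invariant $\pm1$ labeling of a subset of $\{0,\frac1{2q},\dots,1\}^N$ is not the sign of any output of a network (1).*

*Proof.* The polynomial $\sum_gF(gz)^2=\sum_a\lambda_az^a$ is nonzero and invariant. It vanishes at admissible vectors, and its exponents lie in $\{0,\dots,2q\}^N$. Put $x_a=a/(2q)$.

If $w$ is admissible, then so is $(e^{tw_i})_i$ for every real $t$. Thus $\sum_a\lambda_ae^{t\,w^\top a}=0$ for all $t$. Distinct exponentials are linearly independent, so the $\lambda_a$ sum to zero on each level set of $a\mapsto w^\top a$. Consequently, every output $\hat\psi_o$ of every network satisfies
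$$\sum_a\lambda_a\,\hat\psi_o(x_a)=0.\tag{2}$$
In particular, $\hat\psi_o(x_a)$ cannot have the sign of $\lambda_a$ whenever $\lambda_a\neq0$.

Now let every coordinate of $\psi$ equal
$$f(x)=\sum_a\operatorname{sgn}(\lambda_a)\max\Big\{0,\ \frac1{4q}-\|x-x_a\|_\infty\Big\}.$$
This function is invariant. It is 1-Lipschitz because the supports of the summands have disjoint interiors. Since $\sum_a\lambda_af(x_a)=\frac1{4q}\sum_a|\lambda_a|$, equation (2) forces an error of at least $1/(4q)$ at some $x_a$. ∎

The upper bounds need a version of Jackson's theorem with constants independent of the dimension. We obtain it by a sparse-grid truncation in the manner of Smolyak (1963). For an absolute integer $\beta$ chosen below, and integers $n,r\ge1$, let
$$\mathcal W_{n,r}=\Big\{w\in\mathbb Z^n:\ |w_i|\le2^{j_i}r\text{ for some integers }j_i\ge0\text{ with }\sum_ij_i\le\beta n\Big\}.$$
This set is $S_n$-invariant. It is a union of $\binom{\beta n+n}{n}\le2^{(\beta+1)n}$ boxes, each with at most $2^{\beta n}(3r)^n$ points. Therefore
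$$|\mathcal W_{n,r}|\le(C_1r)^n,\qquad C_1=6\cdot4^\beta.\tag{3}$$

**Lemma 3.3.** *For $n\le N$, every 1-Lipschitz $f:[0,1]^N\to\mathbb R$ is within $3/r$ of a finite combination of functions $\cos(\pi w^\top x)$ and $\sin(\pi w^\top x)$ with $w\in\mathbb Z^N$ and $(w_1,\dots,w_n)\in\mathcal W_{n,r}$.*

*Proof.* Extend $f$ to be even and 2-periodic in each variable. It remains 1-Lipschitz.

The Jackson kernels give, for each $k\ge1$, a probability density $J_k$ on $\mathbb R/2\mathbb Z$ that is a trigonometric polynomial of degree at most $k$ and satisfies $\int_{-1}^1|t|J_k(t)\,dt\le\gamma/k$. Here $\gamma\ge1$ is absolute (DeVore & Lorentz, 1993, Chapter 7). Put $\Delta_0=J_r$ and $\Delta_j=J_{2^jr}-J_{2^{j-1}r}$ for $j\ge1$.

Let $\eta$ be the uniform density on $[-1/r,1/r]$. Translating $\eta$ by $t$ changes it by at most $r|t|$ in $L^1$. Hence $\|\eta*J_{2^jr}-\eta\|_1\le\gamma2^{-j}$, and so
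$$\|\eta*\Delta_j\|_1\le3\gamma2^{-j}\qquad(j\ge0).$$

For $\mathbf j=(j_1,\dots,j_n)$, let $f_{\mathbf j}$ be the result of convolving $f$ with $\eta*\Delta_{j_i}$ in variable $i$, for each $i\le n$. If $j_i\ge1$, the Lipschitz property shows that convolving $f$ with $\Delta_{j_i}$ in variable $i$ gives a function bounded by $3\gamma2^{-j_i}/r$. Thus
$$\|f_{\mathbf j}\|_\infty\le(3\gamma)^n2^{-|\mathbf j|}/r\qquad(\mathbf j\ne0),$$
where $|\mathbf j|=\sum_ij_i$. The series $\sum_{\mathbf j}f_{\mathbf j}$ converges absolutely. It telescopes to the convolution of $f$ with $\eta$ in the first $n$ variables, which is within $1/r$ of $f$.

We have
$$\sum_{|\mathbf j|>\beta n}2^{-|\mathbf j|}\le2^{-\beta n/2}\sum_{\mathbf j}2^{-|\mathbf j|/2}\le2^{-\beta n/2}4^n.$$
Choose $\beta$ with $2^{\beta/2}\ge12\gamma$. Dropping the terms with $|\mathbf j|>\beta n$ then costs at most $1/r$. Finally, convolve in the other $N-n$ variables with $J_k$. For large $k$ this costs at most $1/r$, by uniform continuity. ∎

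**Theorem 3.4.** *For every nontrivial permutation group $G$,*
$$E_G(|G|-1)\asymp\frac1{d(G)}.$$

*Proof.* Write $\kappa=\kappa(G)$. If $\mathbb H$ has no regular orbit, every admissible vector has a nontrivial stabilizer. Theorem 3.1 and Lemma 3.2 give
$$E(\mathbb H)\ge\frac1{4C_0\kappa}\ge\frac1{4C_0\,d(G)}.$$

For the upper bound, note that the polynomial of Theorem 3.1 is nonzero at some point of $\{0,\dots,\lfloor C_0\kappa\rfloor\}^N$. That point has trivial stabilizer, so $d(G)\le(C_0+1)\kappa$. It is therefore enough to achieve error $O(1/\kappa)$. If $\kappa\le C_1$, the bound $1/2$ does this.

Otherwise, let $r$ be the largest integer with $C_1r<\kappa$, so that $r\ge\kappa/(2C_1)$. Choose $H\neq1$ with $|H|=\kappa^n$, where $n=|\operatorname{supp}H|$. Number the inputs so that its support is $\{1,\dots,n\}$. By (3), every frequency $w$ in Lemma 3.3 has an $H$-orbit smaller than $|H|$, and hence a nontrivial stabilizer.

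Let $\mathbb H$ be the disjoint union of the coset spaces of all nontrivial subgroups of $G$. All these frequencies are admissible, so Lemma 2.1 gives $E(\mathbb H)\le3/r\le6C_1/\kappa$. ∎

When the input is homogeneous, we can treat every orbit size. The group then affects the answer only through the cutoff $|G|$.

**Theorem 3.5.** *Let $\Omega$ be a transitive $G$-set, or a union of several copies of one (several input channels). Then*
$$E_G(M)\asymp M^{-1/N}\qquad\text{for all }1\le M<|G|.$$
*The upper bound holds for every $G$, using a hidden set with at most $M$ units in total.*

*Proof.* If $M^{1/N}<C_1$, a single hidden unit gives the upper bound. Otherwise take $r=\lfloor M^{1/N}/C_1\rfloor$ and $\mathbb H=\mathcal W_{N,r}$. Then $|\mathbb H|\le M$, and each $w\in\mathcal W_{N,r}$ is admissible. Lemmas 3.3 and 2.1 give $E(\mathbb H)\le6C_1M^{-1/N}$.

For the lower bound, suppose that there are $k$ copies. Write the colors of a distinguishing coloring of one copy with $k$ digits, and place one digit on each copy. The transitive bound of Section 2.3 gives
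$$d(G)\le\big\lceil(48|G|^{k/N})^{1/k}\big\rceil\le96|G|^{1/N}.$$
Let $q_1\ge1$ be the largest integer smaller than $(|G|/M)^{1/N}$, and let $q_2=\lceil d(G)/q_1\rceil$. Since $q_1\ge\frac12(|G|/M)^{1/N}$, we have $q_2\le193M^{1/N}$.

Write a distinguishing coloring as a pair $(\chi_1,\chi_2)$ of colorings with at most $q_1$ and $q_2$ colors. The stabilizer $G'$ of $\chi_1$ satisfies
$$|G'|\ge|G|/q_1^N>M,\qquad\kappa(G')\le d(G')\le q_2.$$
If all hidden orbits have size at most $M$, then so does the $G$-orbit of each admissible vector. Each such vector therefore has a nontrivial stabilizer in $G'$. Apply Theorem 3.1 to $G'$ and then Lemma 3.2 to $G$. This gives $E(\mathbb H)\ge1/(4C_0q_2)$. ∎

### 3.1. Lower Bounds for Abelian and Solvable Groups

Combining Theorem 3.1 and Lemma 3.2 with the bounds of Section 2.3 removes all dependence on $N$.

**Corollary 1.** *There are absolute constants $\epsilon_0>0$ and $q_0$ with the following property. Let $d(G)\le5$, as holds when $G$ is solvable, or is primitive and does not contain $A_N$. If $\mathbb H$ has no regular orbit, then $E(\mathbb H)\ge\epsilon_0$. Moreover, no network (1) solves a certain invariant classification problem whose inputs take at most $q_0$ values.*

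This covers the finite translation and roto-translation groups of images. It also shows that the Abelian corollary of Ravanbakhsh (2020) depends on the hidden action being transitive. For example, $\mathbb Z_6$ acts faithfully on $\mathbb Z_2\sqcup\mathbb Z_3$, but has no regular orbit there.

### 3.2. Lower Bounds for High-Order Hidden Layers

The *base size* $b$ of a faithful $G$-set $\mathbb H$ is the least number of points whose stabilizers intersect trivially. The product $\mathbb H^D$ has a regular orbit exactly when $D\ge b$.

**Corollary 2.** *We have $E(\mathbb H^D)=0$ for $D\ge b$, and $E(\mathbb H^D)\ge1/(4C_0\,d(G))$ for $D<b$.*

For a transitive $\mathbb H$ with stabilizer $H$, the halving argument of Ravanbakhsh (2020) shows that $b\le1+\log_2|H|$. The statement there omits the 1 contributed by the first point. This order cannot be lowered in general, even for constant accuracy. The solvable group $\mathbb Z_2\wr\mathbb Z_m$, acting on $\mathbb H=\Omega$ with $2m$ points, has $|H|=2^{m-1}$ and $b=m$.

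**Example 1 (Graphs and hypergraphs).** Let $S_n$ act on $\Omega=[n]^k$, with $n,k\ge2$. Coloring $(i_1,\dots,i_k)$ according to whether $i_1<i_2$ shows that $d(G)=2$. The hidden layer $[n]^D$ therefore has error at least $\epsilon_0$ for $D\le n-2$, and error zero for $D\ge n-1$. Any hidden $S_n$-set with error below $\epsilon_0$ has at least $n!$ units.

## 4. Decomposition of the Input $G$-Set

We will prove Theorem 3.1 by giving a short description of a part of each permutation. This section bounds the number of choices in such a description. Throughout, $\kappa=\kappa(G)$.

### 4.1. The Forest of Orbits

Fix a chief series $G=K_0>K_1>\dots>K_J=1$. Each $K_j$ is normal in $G$, and each $Q_j=K_{j-1}/K_j$ is a direct product of isomorphic simple groups.

A *node* is a subset of $\Omega$ that is an orbit of some $K_j$. Under inclusion the nodes form a forest. Its roots are the $G$-orbits and its leaves are the points. A non-leaf node has *level* $j$ if it is an orbit of $K_{j-1}$ but not of $K_j$. Its children are the $K_j$-orbits inside it. There are at least two of them, so a set $A\subseteq\Omega$ contains at most $2|A|$ nodes.

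The group permutes the nodes. A node moved by $g$ is disjoint from its image, so its descendants are also moved.

For a node $v$ of level $j$, let $G_v$ be its setwise stabilizer. Let $Z_v$ be the kernel of the action of $G_v$ on the children, and put $\Gamma_v=G_v/Z_v$. The image $Q_v$ of $K_{j-1}$ in $\Gamma_v$ is transitive and normal, and is a quotient of $Q_j$. Borrowing a term from Babai (2016), we call $v$ *giant* if it has at least 1000 children and $Q_v$ is the alternating group on them. The other non-leaf nodes are *ordinary*.

We use three published facts.

- **(F1)** A primitive group of degree $a$ that does not contain $A_a$ has order less than $50a^{\sqrt a}$ (Maróti, 2002).
- **(F2)** Every finite simple group $T$ is generated by two elements (Aschbacher & Guralnick, 1984). Hence $|\operatorname{Aut}T|\le|T|^2$.
- **(F3)** For $m\ge1000$, the only proper subgroups of $A_m$ of index less than $\binom m2$ are the $m$ point stabilizers (Dixon & Mortimer, 1996, Theorem 5.2A).

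### 4.2. Ordinary Nodes

**Lemma 4.1.** *There is an absolute constant $B\ge2$ with the following property. If $v$ is ordinary with $a$ children, then $|\Gamma_v|\le B^a$, and for each $s\ge0$ at most $B^s$ elements of $\Gamma_v$ move exactly $s$ children.*

*Proof.* We first show that
$$\log|\Gamma_v|=O(\sqrt a\log^2a).\tag{4}$$
The centralizer of a transitive group is semiregular, so $|\Gamma_v|\le a\,|\operatorname{Aut}Q_v|$. If $Q_v$ is Abelian, it has order $a$, and $|\operatorname{Aut}Q_v|\le a^{\log_2a}$.

Otherwise $Q_v\cong T^r$ with $T$ non-Abelian simple, and $|\operatorname{Aut}Q_v|\le r!\,|T|^{2r}$ by (F2). Take a minimal set of factors whose product is transitive. When these factors are added one at a time, each at least doubles the orbit size, since otherwise it could be omitted. The product of the remaining factors centralizes a transitive group and so has order at most $a$. Hence $r\le2\log_2a$.

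It remains to show that $\log|T|=O(\sqrt a\log a)$. The group $T$ has a faithful primitive action of degree at most $a$. So (F1) gives the bound unless $T=A_m$ with $m\ge1000$. In that case we claim that $a\ge\binom m2$, which suffices.

If $r=1$, the claim follows from (F3), because $v$ is not giant. If $r\ge2$, the orbits of the first factor have a common size of at least $m$. If the second factor permutes these orbits nontrivially, there are at least $m$ of them. If it does not, it acts faithfully and semiregularly on one of them, and $a\ge|T|$. This proves (4), and hence the first assertion.

Put $t=\log_2|\Gamma_v|$. Repeatedly halving the stabilizer gives a base of at most $t$ children. The elements that move exactly $s\ge1$ children form a conjugation-invariant set. By transitivity, they move at most $st/a$ base points on average. At least half of them therefore move at most $2st/a$ base points. Each of these is determined by the base points it moves and their images. The set thus has at most $2a^{4st/a}$ elements. By (4), $t\log a=O(a)$, so this is at most $B^s$ for a suitable $B$. ∎

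### 4.3. Giant Nodes and Rows

Let $v$ be giant of level $j$, with $m$ children. Exactly one simple factor $T\cong A_m$ of $Q_j$ acts nontrivially on these children. We call $T$ a *giant factor* and say that $v$ *belongs* to it. Let $\Omega_T$ be the union of the nodes that belong to $T$.

Group the children of these nodes into *rows*, according to their stabilizer in $T$. By (F3) there are $m$ rows, and each contains one child of every node belonging to $T$. We write $m_T=m$, and $m_\rho=m$ for each of these rows $\rho$. This is the linking of alternating actions that also appears in Duyan et al. (2018).

The group $G$ permutes the giant factors by conjugation, and it permutes the rows. A factor $T$ induces the alternating group on its own rows and fixes the other rows of its level. Distinct rows share no node, so every node of a moved row is moved.

We lift $T$ to a subgroup of $G$, using a construction that goes back to Wielandt (1939). Let $\tilde T$ be its preimage in $K_{j-1}$. A subgroup of $\tilde T$ *covers* $T$ if it maps onto $T$. If $R$ and $R'$ cover $T$ and normalize each other, then $R\cap R'\ge[R,R']$ covers $T$, since $T$ is perfect. Hence there is a smallest normal subgroup $C_T$ of $\tilde T$ that covers $T$. It is perfect, and $gC_Tg^{-1}=C_{gTg^{-1}}$. Moreover,
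$$\text{every proper normal subgroup of }C_T\text{ lies in }K_j.\tag{5}$$
Indeed, a normal subgroup of $C_T$ that is not contained in $K_j$ covers $T$. So does the intersection of its $\tilde T$-conjugates, which must then equal $C_T$.

Call $T$ *confined* if $\operatorname{supp}C_T\subseteq\Omega_T$. The rows of confined factors are controlled by the density.

**Lemma 4.2.** *For every $A\subseteq\Omega$, we have $\prod_\rho m_\rho\le(e^2\kappa)^{|A|}$. The product is over the rows of confined factors whose nodes all lie in $A$.*

*Proof.* Let $\varphi(A)=\sum_\rho\ln m_\rho-|A|\ln(e^2\kappa)$, with the same range of $\rho$. This function is $G$-invariant and satisfies
$$\varphi(A\cup A')+\varphi(A\cap A')\ge\varphi(A)+\varphi(A').$$
A union of maximizers is therefore a maximizer, so there is a $G$-invariant maximizer $A$.

If this $A$ contains one row of $T$, it contains $\Omega_T$. Let $H$ be generated by the groups $C_T$ with $T$ confined and $\Omega_T\subseteq A$. Its support lies in $A$, and the image of $H\cap K_{j-1}$ in $Q_j$ contains each such $T$ of level $j$. Hence
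$$\kappa^{|A|}\ge|H|\ge\prod_T|T|\ge\prod_T(m_T/e)^{m_T}.$$
Also $\sum_Tm_T\le2|A|$, because distinct rows share no node. Thus $\varphi(A)\le0$. ∎

The rows of the other factors are controlled by ordinary nodes.

**Lemma 4.3.** *Each unconfined giant factor $T$ can be assigned an ordinary node $v(T)$ so that the following holds. If $g\in G$ moves exactly $s\ge0$ children of an ordinary node $v$, then $\prod_\rho m_\rho\le B^{4s}$. The product is over the rows moved by $g$ of the factors with $v(T)=v$.*

*Proof.* Let $T$ have level $j$, and choose $i\in\operatorname{supp}C_T\setminus\Omega_T$. Let $v=v(T)$ be the smallest node that contains $i$ and is fixed by $C_T$. Then $C_T\le G_v$ and $C_T\not\le Z_v$. The node $v$ lies inside the $K_{j-1}$-orbit of $i$, so its level $j'$ is at least $j$.

Suppose that $v$ is giant. If $j'=j$, then $v$ belongs to $T$, contrary to $i\notin\Omega_T$. If $j'>j$, the image of $C_T$ in $\Gamma_v$ is nontrivial, perfect and normalized by the alternating group $Q_v$. It therefore equals $Q_v$. The subgroup $[C_T,K_{j'-1}]\le C_T\cap K_j$ has the same image. By (5),
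$$C_T=[C_T,K_{j'-1}]\,(C_T\cap Z_v)\le K_j,$$
which is impossible. So $v(T)$ is ordinary.

Now fix an ordinary node $v$. Let $\mathcal T$ be the set of all giant factors with $C_T\le G_v$ and $C_T\not\le Z_v$. It contains every $T$ with $v(T)=v$, and $G_v$ permutes it. We prove the bound for the moved rows of all members of $\mathcal T$.

First, $Z_v$ fixes every row of every $T\in\mathcal T$. To see this, let $T$ have level $j$ and let $y\in Z_v\cap K_{j-1}$. Then $y$ normalizes $C_T$, so $[y,C_T]\le C_T\cap Z_v\le K_j$ by (5). The $T$-coordinate of $y$ in $Q_j$ is therefore trivial. Apply this to $y=zcz^{-1}c^{-1}$, with $z\in Z_v$ and $c\in C_T$. It follows that $zcz^{-1}$ and $c$ have the same $T$-coordinate. Since $z$ permutes the factors of $Q_j$, it centralizes $T$ and so fixes its rows.

Let $\Pi_j\le Q_j$ be the product of the members of $\mathcal T$ of level $j$. For $Y\le G_v$, let $Y_j$ be the image of $Y\cap K_{j-1}$ in $Q_j$. Since $\Pi_j\le(G_v)_j$,
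$$|G_v:Y|=\prod_j|(G_v)_j:Y_j|\ge\prod_j|\Pi_j:\Pi_j\cap Y_j|.\tag{6}$$

If $g$ moves $v$, then $s$ is the number of children of $v$. Take $Y=Z_v$, for which $\Pi_j\cap Y_j=1$. By (6) and Lemma 4.1, $\prod_{T\in\mathcal T}|T|\le B^s$. The bound follows because $m_T^{m_T}\le|T|^2$.

If $g$ fixes $v$, let $Y$ be the preimage of the centralizer of $gZ_v$ in $\Gamma_v$. Lemma 4.1 gives $|G_v:Y|\le B^s$. The elements of $Y$ commute with $g$ as permutations of the rows of $\mathcal T$.

Suppose that $g$ moves $k\ge1$ of these rows at level $j$, where the factors are copies of $A_m$. An element of $\Pi_j$ that commutes with $g$ on the rows is determined on these $k$ rows by its value on one row of each cycle. This leaves at most $m^{k/2}$ possibilities. In $A_m$, prescribing $k'\ge1$ values selects a fraction of at most $2(m-k')!/m!\le(2e/m)^{k'}$. Therefore
$$\frac{|\Pi_j\cap Y_j|}{|\Pi_j|}\le m^{k/2}(2e/m)^k\le m^{-k/4},$$
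since $m\ge1000>(2e)^4$. Substituting in (6) completes the proof. ∎

## 5. Vanishing Polynomials of Low Degree

A *pattern* $P$ is a partition of a nonempty set $A_P\subseteq\Omega$ into blocks of size at least two. Being constant on the blocks imposes
$$\ell(P)=|A_P|-\#\{\text{blocks}\}\ \ge\ |A_P|/2$$
linear conditions on a vector. We first find patterns that detect every symmetry and have small total weight at each input.

**Theorem 5.1.** *Let $\Lambda=(8B^5)^4e^2\kappa$. There is a family $\mathcal P$ of patterns such that:*

**(i)** *for every $g\in G$ of prime order, some $P\in\mathcal P$ consists of cycles of $g$;*

**(ii)** *for every $i\in\Omega$, we have $\sum_{P\in\mathcal P:\ i\in A_P}\Lambda^{-\ell(P)}\le1$.*

*Proof.* Let $g$ have prime order $p$. Call a set $S$ of moved nodes *closed* if the following conditions hold for every $u\in S$ and its parent $v$. The parent exists because roots are fixed.

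- **(a)** $S$ contains $gu$ and the children of $u$. It contains $v$ if $v$ is moved.
- **(b)** If $v$ is ordinary, $S$ contains all moved children of $v$.
- **(c)** If $v$ belongs to a giant factor $T$ and the row of $u$ is moved, $S$ contains all nodes of that row. If in addition $T$ is unconfined, $S$ contains all moved children of $v(T)$.

The set of all moved nodes is closed. Choose a minimal nonempty closed set $S$, and let $A$ be the set of its leaves. By (a), $A$ is a nonempty union of $p$-cycles of $g$, and every node of $S$ lies in $A$. These cycles form a pattern $P$ with
$$\ell(P)=(1-1/p)|A|,\qquad|S|\le2|A|\le4\ell(P).\tag{7}$$
Let $\mathcal P$ consist of the patterns obtained in this way, with one choice for each $g$. Then (i) holds.

For (ii), we recover $P$ from any given $i\in A$ by asking questions about $g$. Each possible answer receives a weight, and the weights for any one question sum to at most 1.

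The procedure maintains a set of *found* nodes, initially just $i$. Children of found nodes are found, and so are their images once these are known. A node is *examined* if it is the parent of a found node, or if it is $v(T)$ for an unconfined $T$ with a row that has been reported moved. The following questions are asked whenever they apply, in a fixed order of priority. Each is asked at most once per node or row.

1. *For an examined node $v$: is it moved?* Both answers have weight $1/2$. If $v$ is moved, it is found. Otherwise its image is known.

2. *For an examined ordinary node $v$ with known image: how does $g$ map its children?* The moved children are found. Their number $s$ is positive. For the parent of a found node this is clear, and for $v(T)$ it follows from Lemma 4.3. The answer has weight $(2B)^{-s}$.

   By Lemma 4.1, at most $B^s$ answers have a given $s$. When $v$ is moved, this holds because $s$ is the number of children and there are $|\Gamma_v|$ possible maps. So the weights sum to at most 1.

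3. *For the row $\rho$ of a found node $u$ whose parent $v$ is giant with known image: what is $g\rho$?* The answer is one of the $m_\rho$ rows that contain a child of $gv$. Follow the previously reported arrows $\rho'\mapsto g\rho'$ backwards from $\rho$ as far as possible, ending at a row $\rho^*$. The answer $\rho^*$ has weight $1/2$, and each other answer has weight $1/(2m_\rho)$.

   If $g\rho\ne\rho$, all nodes of $\rho$ are found. Whenever the images of a node's row and parent are known, the image of the node is deduced.

By (a)–(c), every found node lies in $S$, and every examined node has a child in $S$.

When no question remains, every found node has a known image. This follows by induction from the roots. The parent of a found node is either reported fixed or is itself found, so its image is known, and question 2 or 3 then applies. The found set is therefore closed, and by minimality it equals $S$. In particular, the answers determine $P$.

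We now bound the product of the weights of the answers. Questions of type 1 contribute at least $2^{-|S|}$, and those of type 2 at least $(2B)^{-|S|}$. Question 3 is asked once for each row that meets $S$. A fixed row receives the answer $\rho^*$. The moved rows that meet $S$ form $p$-cycles, and the last one asked in each cycle also receives the answer $\rho^*$. Questions of type 3 therefore contribute at least
$$2^{-|S|}\prod_{\rho\subseteq S,\ g\rho\ne\rho}m_\rho^{-(1-1/p)}.$$

By Lemma 4.2 and (7), the rows of confined factors contribute at least $(e^2\kappa)^{-\ell(P)}$ to this product. By Lemma 4.3 and (c), the other rows contribute at least $B^{-4|S|}$. The total weight is thus at least
$$(8B^5)^{-|S|}(e^2\kappa)^{-\ell(P)}\ge\Lambda^{-\ell(P)}.$$

For fixed $i$, the previous answers determine the next question and whether the procedure stops. Distinct patterns through $i$ therefore lead to distinct leaves of one decision tree. The weights of these leaves sum to at most 1, which proves (ii). ∎

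The remaining step is a local lemma for subspaces, of the kind proved by Ambainis et al. (2012). We give a direct dimension count modeled on the counting argument of Rosenfeld (2020).

*Proof of Theorem 3.1.* Let $q=\lceil8\Lambda\rceil$. For $X\subseteq\Omega$, let $\operatorname{Pol}(X)$ be the space of real polynomials in the variables indexed by $X$, of degree less than $q$ in each. For a pattern $P$, let $\tau_P$ be the substitution that identifies the variables within each block. Let $U(X)\subseteq\operatorname{Pol}(X)$ be the common kernel of the maps $\tau_P$ with $P\in\mathcal P$ and $A_P\subseteq X$. Put $u(X)=\dim U(X)$, so that $u(\emptyset)=1$.

We prove by induction on $|X|$ that
$$u(X)\ge\frac q2\,u(X\setminus i)\qquad(i\in X).\tag{8}$$
The space $V=U(X\setminus i)\otimes\operatorname{Pol}(\{i\})$ has dimension $q\,u(X\setminus i)$. Its subspace $U(X)$ is cut out by the maps $\tau_P$ with $i\in A_P\subseteq X$.

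Fix such a pattern, and write $\ell=\ell(P)$. Then $V\subseteq U(X\setminus A_P)\otimes\operatorname{Pol}(A_P)$. A block of size $k$ becomes one variable, of degree less than $kq\le2^{k-1}q$. The rank of $\tau_P$ on $V$ is therefore at most
$$
\begin{aligned}
u(X\setminus A_P)\,2^\ell q^{|A_P|-\ell}
&\le u(X\setminus i)\Big(\frac2q\Big)^{|A_P|-1}2^\ell q^{|A_P|-\ell}\\
&\le\frac q2\,u(X\setminus i)\Big(\frac8q\Big)^{\ell}.
\end{aligned}
$$
The first inequality uses the induction hypothesis, and the second uses $|A_P|\le2\ell$. By Theorem 5.1(ii), these ranks sum to at most $\frac q2u(X\setminus i)$. This proves (8).

It follows that $U(\Omega)$ contains a nonzero polynomial $F$. A vector with a nontrivial stabilizer is fixed by an element of prime order. By Theorem 5.1(i), it is constant on the blocks of some $P\in\mathcal P$, so $F$ vanishes at it. The degree of $F$ in each variable is at most $8\Lambda$, and we may take $C_0=8e^2(8B^5)^4$. ∎

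For a particular group and hidden layer, an explicit polynomial can give finer information.

**Example 2 (Set networks of every order).** Let $G=S_N$ and $\mathbb H=\Omega^D$, with $k=N-D\ge2$. A vector is admissible exactly when some $k$ of its coordinates are equal.

Split the variables into $k-1$ groups of nearly equal size, and multiply the Vandermonde determinants of the groups, as in Li & Li (1981). The product has degree at most $N/(k-1)$ in each variable. It vanishes at every admissible vector, because two of the $k$ equal coordinates lie in one group. Lemma 3.2 gives $E(\Omega^D)\ge(k-1)/(4N)$.

Conversely, let $w\in\mathcal W_{N,r}$. At least half of its coordinates have $j_i\le2\beta$, and these coordinates take at most $3\cdot4^\beta r$ values. Some value is therefore repeated at least $N/(C_1r)$ times. If $N\ge C_1k$, take $r=\lfloor N/(C_1k)\rfloor$ and apply Lemmas 3.3 and 2.1. Otherwise use the bound $1/2$. In both cases,
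$$\frac{N-D-1}{4N}\ \le\ E(\Omega^D)\ \le\ 6C_1\,\frac{N-D}{N}.$$
Hence $E(\Omega^D)\asymp1-D/N$ for all $D\le N-2$.
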